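\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Haar}{\mathcal{H}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\var}{Var}

\title{A Haar Mechanism for Smooth and Efficient\\ Private Continual Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private continual counting asks for a differentially private estimate of the running sum of a stream after each of its $T$ bits.
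Andersson and Pagh proved that the variance of the binary mechanism can be divided by about 4, with the same error distribution at every step, in $O(T)$ time and $O(\log T)$ space.
Pagh and Sejer recently simplified this by designing a strategy matrix for the classical tree noise of Dwork et al.
We give a proof in which no matrix has to be designed: apply the Gaussian mechanism to the vector of prefix sums, written in the Haar basis.
Changing one bit changes that vector by a step function, which has at most one nonzero Haar coordinate per level, of size at most $1/2$.
This is the whole reason for the factor 4.
An optional calculation improves the factor to 9 for the same algorithm.
\end{abstract}

\section{Introduction}

A running total that is published after every event reveals each event to anyone who subtracts consecutive totals.
\emph{Differential privacy under continual observation} \citep{dwork2010,chan2011} asks how little noise suffices to prevent such disclosures.
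Its basic problem is \emph{continual counting}: bits $x_1,\dots,x_T$ arrive in order, an estimate of $x_1+\dots+x_t$ is due at time $t$, and all estimates together must hide the value of any one bit.

Counters of this kind are components of larger systems, notably in private learning, where one counter is run for each model parameter.
Constants in the variance then matter, as do time and memory.
It also helps if the privacy proof can be checked at a glance.

\subsection{Our contributions}

We give a simpler proof of the main theorem of \citet{andersson2023}, in the following explicit form.

\begin{theorem}[Smooth Continual Counting]\label{thm:main}
Let $\rho>0$, $T>1$ and $h=\lceil\log_2T\rceil$.
There is an unbiased $\rho$-zCDP counting mechanism $\M$ for binary streams of length $T$ whose error has the same Gaussian distribution at all times $1\le t\le T$, with
\[
  \var[\M(t)]=\frac{(h+1)(h+4)}{8\rho}=\frac{1+o(1)}{8\rho}\log_2(T)^2 .
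\]
It uses $O(\log T)$ space and produces all $T$ outputs in $O(T)$ time.
\end{theorem}

The only results we import are the privacy of the Gaussian mechanism and its preservation under post-processing.
Appendix~\ref{app:nine}, which the theorem does not need, shows that the same algorithm remains private with less noise.
Table~\ref{tab:summary} lists the proofs being compared.

\begin{table}[ht]
\centering
\caption{Counters with identically distributed errors, $O(T)$ time and $O(\log T)$ space.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Mechanism} & $\var[\M(t)]\cdot 2\rho/\log_2^2T$ & \textbf{Source of the constant}\\
\midrule
\citet{andersson2023} & $1/4+o(1)$ & balanced leaves of a taller tree\\
\citet{pagh2026} & $1/4+o(1)$ & a signed strategy matrix\\
\midrule
Theorem~\ref{thm:main} & $1/4+o(1)$ & a step function takes values in $[0,1]$\\
Appendix~\ref{app:nine} & $1/9+o(1)$ & one further telescoping sum\\
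\bottomrule
\end{tabular}
\end{table}

\paragraph{Sketch of technical ideas.}
We regard the whole sequence of true answers as one vector and add independent noise to its coordinates in the Haar basis.
The answers for neighboring streams differ by a step function.
A Haar vector detects a step only if the jump lies in its support, so the sensitivity is small.
Every time step lies in the support of exactly $h+1$ basis vectors, whose nonzero entries are $\pm1$, so all errors have one distribution.
The supports form a tree, and a depth-first traversal generates the noise online.

\paragraph{Limitations.}
Our aim is a simple proof, and the variance is not optimal.
We keep the model of \citet{andersson2023}: privacy is defined for pairs of fixed streams, a real number takes unit space, and an arithmetic operation or a Gaussian sample takes unit time.

\subsection{Related work}

Tree-based counters are due to \citet{dwork2010} and \citet{chan2011}.
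They are \emph{factorization mechanisms} \citep{li2015}: the prefix sum matrix $A$ is written as $LR$, and the output is $L(Rx+z)$, with noise $z$ scaled to the column norms of the \emph{strategy matrix} $R$.
\citet{henzinger2023} obtain the constant $0.0487\ldots$ on the scale of Table~\ref{tab:summary} from a Toeplitz factorization.
\citet{dvijotham2024} reach that constant with $\widetilde O(\log T)$ space and amortized time per step, using rational approximation and recursion.

The closest work, and the simplest earlier proof of the theorem that we know, is that of \citet[Section~2]{pagh2026}.
Following \citet{dwork2010}, they put independent noise on all nodes of a binary tree and add to the $t$-th count the noise along the path to leaf $t$.
They then construct a strategy matrix for this noise, which gives variance $(h+1)(h+2)/(8\rho)$.
Summing noise along a path, which makes the errors identically distributed and cheap to generate, is an idea we share with these two papers.
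What we simplify is the privacy argument; see Section~\ref{sec:comparison}.

The basis is that of \citet{haar1910}, and the sparsity of step functions in it is classical.
\citet{xiao2010} introduced it to private range queries, and \citet{cormode2019} used it in the local model.
Both perturb the Haar coordinates of the \emph{input}, so the weight of a noise variable in a prefix sum depends on $t$.
We perturb the coordinates of the \emph{answers}.
Transforming an answer sequence before adding noise goes back at least to \citet{rastogi2010}, who used the Fourier basis.
Outside privacy, \citet{matias1998} applied wavelets to cumulative counts.
Our contribution is the observation that these ingredients yield Theorem~\ref{thm:main} directly.

\section{Preliminaries}

\paragraph{The Haar basis.}
Let $n=2^h$, so that $T\le n<2T$.
The \emph{dyadic intervals} are $\{1,\dots,n\}$ and the intervals obtained from it by repeated halving.
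There are $n-1$ of length at least 2, and each point lies in exactly $h$ of these.
For each such interval $I$, let $\psi_I\in\R^n$ be $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere.
Let $\Haar$ consist of these vectors and the all-ones vector $\one$.

Clearly $\psi_I$ is orthogonal to every vector that is constant on $I$.
This includes $\one$ and every other $\psi_J$ with $|J|\ge|I|$, so the $n$ vectors in $\Haar$ form an orthogonal basis.
We write $\widehat v$ for the coordinates of $v\in\R^n$ in this basis:
\[
  v=\sum_{\psi\in\Haar}\widehat v(\psi)\,\psi,
  \qquad
  \widehat v(\psi)=\frac{\langle v,\psi\rangle}{\langle\psi,\psi\rangle}.
\]

\subsection{Continual observation of a bit stream}

\begin{definition}[Counting Mechanism]
The \emph{count} of $x\in\{0,1\}^T$ at time $t$ is $c(t)=x_1+\dots+x_t$.
A \emph{counting mechanism} outputs random values $\M(1),\dots,\M(T)$, where $\M(t)$ is computed before $x_{t+1}$ is read.
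Its \emph{error} at time $t$ is $\M(t)-c(t)$.
\end{definition}

Two streams are \emph{neighboring}, written $x\sim x'$, if they differ in exactly one position.
In the analysis we pad streams with zeros to length $n$, so that $c\in\R^n$.

\subsection{Differential privacy}

\begin{definition}[zCDP; \citealp{bun2016}]
A mechanism is \emph{$\rho$-zCDP} if, for all $x\sim x'$ and $\alpha>1$, the R\'enyi divergence of order $\alpha$ between the distributions of its entire output on $x$ and on $x'$ is at most $\rho\alpha$.
\end{definition}

\begin{lemma}[Gaussian Mechanism; \citealp{bun2016}]\label{lem:gauss}
Suppose $\norm{f(x)-f(x')}_2\le\Delta$ whenever $x\sim x'$.
Adding independent $\gauss(0,\Delta^2/(2\rho))$ noise to each coordinate of $f(x)$ is $\rho$-zCDP, and so is releasing any fixed function of the result.
\end{lemma}

\section{Our mechanism}\label{sec:mechanism}

Draw independent $z_\psi\sim\gauss(0,\sigma^2)$ for $\psi\in\Haar$, where $\sigma^2=(1+h/4)/(2\rho)$.
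At time $t$, output
\begin{equation}\label{eq:mech}
  \M(t)=c(t)+\sum_{\psi\in\Haar}z_\psi\,\psi(t).
\end{equation}

\paragraph{Privacy.}
Flipping $x_i$ changes $c$ by $\pm s$, where $s(t)$ is $0$ for $t<i$ and $1$ for $t\ge i$.
By linearity, it changes $\widehat c$ by $\pm\widehat s$.

\begin{lemma}\label{lem:step}
$\norm{\widehat s}_2^2\le 1+h/4$.
\end{lemma}

\begin{proof}
The coordinate $\widehat s(\one)$ is the mean of $s$, so it lies in $[0,1]$.
If $i\notin I$, then $s$ is constant on $I$ and $\widehat s(\psi_I)=0$.
For each of the $h$ remaining intervals, $\langle s,\psi_I\rangle$ is a difference of two numbers in $[0,|I|/2]$, and $\langle\psi_I,\psi_I\rangle=|I|$.
Hence $|\widehat s(\psi_I)|\le1/2$.
\end{proof}

Since $\M(t)=\sum_\psi(\widehat c(\psi)+z_\psi)\,\psi(t)$, the output sequence is a fixed function of $\widehat c+z$.
It is therefore $\rho$-zCDP by Lemma~\ref{lem:gauss}.

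\paragraph{Resulting variance.}
For every $t$, exactly $h+1$ of the numbers $\psi(t)$ are $\pm1$ and the others are $0$.
The error in \eqref{eq:mech} thus has distribution $\gauss(0,(h+1)\sigma^2)$ at every time step, and $(h+1)\sigma^2=(h+1)(h+4)/(8\rho)$.

\paragraph{Time and space.}
Algorithm~\ref{alg:haar} evaluates \eqref{eq:mech} online.
Its calls correspond to the dyadic intervals, visited depth-first from left to right.
The call for an interval $I$ of length $2^j\ge2$ draws $z_{\psi_I}$, subtracts it from all outputs in the left half of $I$, and adds it to all outputs in the right half.
That is, it contributes the term $z_{\psi_I}\psi_I$.
There are at most $2n-1<4T$ calls, each doing constant work.
At most $h+1$ are active at once, each storing a constant number of values.
This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{algorithm}[ht]
\caption{Haar Mechanism}\label{alg:haar}
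\begin{algorithmic}[1]
\STATE $count\gets0$; draw $z_{\one}\sim\gauss(0,\sigma^2)$
\STATE run $\textsc{Visit}(h,z_{\one})$, halting after $T$ outputs
\STATE \textbf{procedure} $\textsc{Visit}(j,e)$:
\IF{$j=0$}
  \STATE add the next input bit to $count$ and output $count+e$
\ELSE
  \STATE draw a fresh local $z\sim\gauss(0,\sigma^2)$
  \STATE $\textsc{Visit}(j-1,e-z)$; $\textsc{Visit}(j-1,e+z)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Comparison of proofs}\label{sec:comparison}

\paragraph{The smooth binary mechanism.}
\citet{andersson2023} place the inputs on those leaves whose labels have equally many zeros and ones.
Their proof must then show that there are enough such leaves, which uses Stirling's approximation.
It must also step from one such leaf to the next, bound the total number of replaced noise terms by a double binomial sum, and show that discarded terms are never needed again.
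None of these steps occurs in Section~\ref{sec:mechanism}.
As our tree needs no extra height, the $o(1)$ term also falls from $O(\log\log T/\log T)$ to $O(1/\log T)$.

\paragraph{Independent noise on all nodes.}
For \citet{pagh2026}, as here, the variance, time and space are immediate, and the substance of the proof is privacy.
Their noise directions are the indicators of all $2n-1$ dyadic intervals.
These are linearly dependent, so the equation $LR=A$ does not determine $R$.
The obvious solution, which covers $\{i,\dots,n\}$ by disjoint dyadic intervals, has squared sensitivity $h$ and does not prove the theorem.
One has to find a better, signed solution, verify that it satisfies $LR=A$, and bound its column norms.

Giving siblings opposite noise, in place of independent noise, removes the first two of these tasks.
The noise directions become a standard orthogonal basis, so there is no solution to choose and reconstruction is automatic.
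Only the norm bound remains, and the crudest estimate of each coordinate already gives the required constant.
The number of Gaussian samples also drops from $2n-1$ to $n$.
The crude estimate costs a lower-order term, $h+4$ where they have $h+2$.
With the calibration of Appendix~\ref{app:nine}, our variance is below theirs for every $h\ge4$, by a factor tending to $9/4$.

\section{Conclusion and discussion}

All guarantees in the theorem of Andersson and Pagh follow from the Gaussian mechanism after one change of basis.
The Haar coordinates of the answers depend on future inputs, but the algorithm never computes them, since it needs only their noise.

The proof also covers streams in $\R^d$ whose neighbors differ at one step by a vector $u$ with $\norm{u}_2\le1$.
The coordinates then change by $\widehat s\otimes u$, whose norm is at most $\norm{\widehat s}_2$.
So $d$ independent copies of Algorithm~\ref{alg:haar} are jointly $\rho$-zCDP with the same $\sigma$.
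It would be interesting to know whether the constant of \citet{henzinger2023} can be reached in logarithmic space by an equally short argument.

\appendix

\section{A sharper constant}\label{app:nine}

The Haar coordinates of a step cannot all be close to $1/2$, so Lemma~\ref{lem:step} can be improved.

\begin{proposition}
$\norm{\widehat s}_2^2\le1+h/9$.
Consequently, Algorithm~\ref{alg:haar} with $\sigma^2=(1+h/9)/(2\rho)$ has variance $(h+1)(h+9)/(18\rho)$ and all the other properties in Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
For $0\le j\le h$, let $I_j$ be the dyadic interval of length $2^j$ containing $i$.
Let $p_j$ be the mean of $s$ on $I_j$, and put $q_j=p_j(1-p_j)$, so that $q_0=0$.
For $j\ge1$ let $d_j=\widehat s(\psi_{I_j})$, which is half the difference between the means of $s$ on the right and left halves of $I_j$.

If $I_{j-1}$ is the right half, then $s=0$ on the left half, so $p_j=d_j$ and $p_{j-1}=2d_j$.
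Otherwise $s=1$ on the right half, so $1-p_j=d_j$ and $1-p_{j-1}=2d_j$.
In both cases
\[
  q_j-q_{j-1}=d_j(1-d_j)-2d_j(1-2d_j)=3d_j^2-d_j,
\]
and therefore
\[
  d_j^2\le d_j^2+\bigl(d_j-\tfrac13\bigr)^2=\tfrac19+\tfrac23(q_j-q_{j-1}).
\]
Summing over $j$ and using $p_h^2+q_h=p_h\le1$ gives
\[
  \norm{\widehat s}_2^2=p_h^2+\sum_{j=1}^h d_j^2\le p_h^2+\tfrac23q_h+\frac h9\le1+\frac h9 .
\]
The rest of Section~\ref{sec:mechanism} applies with the new value of $\sigma$.
\end{proof}

\end{document}
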